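# AR-sieve Bootstrap for Time Series of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AR-sieve bootstrap is generally expected to fail in high dimensions unless the series is sparse or driven by a few factors. This paper shows that mean statistics require neither structure. A dense vector autoregression of order $p$ is fitted to all $N$ coordinates by the Yule–Walker method, after a vanishing inflation of the lag-zero sample covariance. For linear processes with independent sub-Gaussian components, the resulting bootstrap is valid simultaneously for polynomially many linear combinations of the mean, with an error bound that does not depend on $N$. If $Np$ is at most a fixed fraction, less than one, of the sample size $T$, no inflation is needed and the classical residual bootstrap is valid. This holds although the fitted model is inconsistent. When $Np/T\to\kappa\in(0,1)$, the eigenvalues of the fitted long-run covariance matrix, relative to the true one, follow a universal free log-normal law with mean one and variance $-2\log(1-\kappa)$.

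## 1 Introduction

The autoregressive (AR) sieve bootstrap fits an autoregression of growing order to a stationary series and runs it with resampled residuals. It goes back to Kreiss (1988) and Bühlmann (1997). Its range of validity was described by Kreiss, Paparoditis and Politis (2011) for scalar series and by Meyer and Kreiss (2015) for vectors of fixed dimension. These proofs, like the theory of autoregressive spectral estimates begun by Berk (1974), start from the consistency of the fitted coefficients.

In high dimensions that starting point is lost. Residual resampling already underestimates variances in linear regression when the number of regressors is proportional to the sample size (El Karoui and Purdom, 2018). Existing sieve methods restore consistency by imposing structure. Krampe, Kreiss and Paparoditis (2021) and Adamek, Smeekes and Wilms (2023) assume a sparse autoregression of finite order. Bi, Shang, Yang and Zhu (2021) argue that the traditional sieve fails in high dimensions, and apply it to estimated factors instead. Their theory requires a fixed number of strong factors and serially uncorrelated errors. Their simulations show over-coverage for weak factors, a case that they leave open.

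The goal of this paper is to determine whether the sieve needs such structure at all. We obtain three results.

1. Every deterministic entry of the fitted spectral density is consistent, uniformly in frequency, at a rate free of $N$ (Theorem 4.1). With a vanishing regularization, this remains true when each equation has far more coefficients than there are observations.
2. The bootstrap is consequently valid for simultaneous inference on the mean (Theorem 4.2), and one choice of tuning parameters works in every dimension (Corollary 4.3). Linear factor models with any number of factors, of any strength, and with autocorrelated errors are special cases.
3. The unregularized fit has an explicit, nondegenerate eigenvalue law when $Np/T\to\kappa\in(0,1)$ (Theorem 4.4). The same bootstrap therefore gives the wrong variance for quadratic statistics (Corollary 4.5).

The proof of the first result never compares fitted and true coefficients. A Yule–Walker fit reproduces its input autocovariances, so only those extrapolated beyond lag $p$ can do harm. Multiplying $y_t$ by $e^{it\delta}$ rotates the extrapolated autocovariance at lag $k$ at speed $k$. For circular Gaussian data, this operation is equal in law to a smooth change of the underlying filter. An energy inequality shows that such a change moves the same autocovariance at speed only $\sqrt k$. The two speeds are compatible only if its expectation is small.

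Block and kernel methods already give simultaneous inference without structure, also for nonlinear processes (Zhang and Cheng, 2014; Zhang and Wu, 2017). Our contribution concerns the sieve and the autoregressive spectral estimate. The closest random matrix results treat autocovariance matrices (Liu, Aue and Paul, 2015) and lagged Gaussian data matrices (Loubaton, 2016), but not the fitted model. We use the inequalities of Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024). We also use the independence of Verblunsky coefficients of Haar unitary matrices (Killip and Nenciu, 2004; Gamboa and Rouault, 2014).

Section 2 introduces the model and the sieve representation, and Section 3 gives the bootstrap procedure. Section 4 states the results and Section 5 concludes. Appendix A proves the theorems, Appendix B discusses the assumptions, and Appendix C contains the auxiliary lemmas.

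## 2 AR-sieve representation

Consider the $N$-dimensional linear process
$$y_t=\mu+\sum_{j\in\mathbb Z}\Psi_j\varepsilon_{t-j},\qquad \varepsilon_t\in\mathbb R^{N'},\tag{2.1}$$
observed for $t=1,\dots,T$. Everything in (2.1) may depend on $T$, and the filter need not be square or causal. Write
$$\Gamma(k)=\operatorname{Cov}(y_{t+k},y_t),\qquad W(\omega)=\sum_k\Gamma(k)e^{ik\omega},\qquad\Omega=W(0).$$
Thus $W$ is the spectral density, up to normalization, and $\Omega$ is the long-run covariance matrix.

Let $R$ be a positive definite block Toeplitz matrix with $N\times N$ blocks $R_{kl}$, $0\le k,l\le p$. Let $\iota_k$ be the $k$th block column of the identity, and let $\dagger$ denote conjugate transposition. Define
$$\Sigma_R=(\iota_0^\dagger R^{-1}\iota_0)^{-1},\qquad A_R=(A_0,\dots,A_p)=\Sigma_R\,\iota_0^\dagger R^{-1}.$$
Then $A_0=I$, and $A_RR=(\Sigma_R,0,\dots,0)$ are the Yule–Walker equations. By Whittle (1963), $A_R(z)=\sum_kA_kz^k$ is invertible for $|z|\le1$, and the spectral density
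$$W_R(\omega)=A_R(e^{i\omega})^{-1}\Sigma_RA_R(e^{i\omega})^{-\dagger}=\sum_k\Gamma_R(k)e^{ik\omega}$$
satisfies
$$\Gamma_R(l-k)=R_{kl}\quad(0\le k,l\le p),\qquad\sum_{j=0}^pA_j\Gamma_R(k-j)=0\quad(k\ge1).\tag{2.2}$$

## 3 Regularized AR-sieve bootstrap

Choose an order $p$, a number $\eta\ge0$ and a deterministic matrix $D\ge0$. The main choices are $D=0$ and $D=I$. The procedure has four steps.

**Step 1:** Estimation of autocovariances. For $k\ge0$ put
$$\widehat\Gamma(k)=\widehat\Gamma(-k)^\top=T^{-1}\sum_{t=1}^{T-k}(y_{t+k}-\bar y)(y_t-\bar y)^\top.$$
Let $\widehat\Theta=\widehat\Gamma(0)+D$ and $\widehat R_{kl}=\widehat\Gamma(l-k)+\eta\widehat\Theta\,1\{k=l\}$.

**Step 2:** Yule–Walker fit. Let $\widehat A,\widehat\Sigma,\widehat W$ be the quantities of Section 2 for $R=\widehat R$, and put $\widehat\Omega=\widehat W(0)$. The residuals are $\widehat e_t=\sum_k\widehat A_k(y_{t-k}-\bar y)$ for $p<t\le T$, and their average is $\bar e$.

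**Step 3:** Resampling. Generate i.i.d. vectors $e_t^*$, each the sum of a uniform draw from $\{\widehat e_s-\bar e\}$ and an independent $\mathcal N(0,\Sigma_\eta)$ vector, where $\Sigma_\eta=\eta\sum_k\widehat A_k\widehat\Theta\widehat A_k^\top$.

**Step 4:** Generating bootstrap data. Let $y_t^*$ be the stationary solution of $\sum_k\widehat A_k(y^*_{t-k}-\bar y)=e_t^*$, and put $\bar y^*=T^{-1}\sum_{t=1}^Ty_t^*$.

For $\eta=0$ this is the classical AR-sieve bootstrap.

**Remark 3.1.** If $D=0$ and $\widehat\Gamma(0)$ is singular, the steps are carried out in the span of the centred data. For $N\ge T$ this span typically has the maximal dimension $T-1$. That dimension can be enforced for any $N$ by appending the $T$ indicator series $1\{t=s\}$ as extra coordinates and discarding them after Step 4. The scheme then multiplies the centred data by weights whose law does not depend on the data, much as the dependent wild bootstrap of Shao (2010) does.

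## 4 Asymptotic theory

### 4.1 Regularity assumptions

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-b})$ for every $b$. Fix $L\ge2$ and an integer $\gamma\ge3$. The constants $c,C>0$ depend only on $L$ and $\gamma$.

**Assumption 4.1.**

(i) The vectors $\varepsilon_t$ are i.i.d. with independent, centred, unit-variance components. Moreover, $\mathbb E\exp(\varepsilon_{it}^2/L^2)\le2$ and $N'\le LN$.

(ii) $\Gamma(0)$ is invertible and $\sum_j(1+|j|)^\gamma\|\Gamma(0)^{-1/2}\Psi_j\|\le L$.

(iii) $W(\omega)\ge\Gamma(0)/L$ for all $\omega$.

**Assumption 4.2.** We have $p\to\infty$ and $p\le T^a$, where $a>0$ is a small absolute constant fixed in Appendix A. One of the following holds.

(A) $\eta=0$ and $N(p+1)\le(1-1/L)T$.

(B) $1/p\le\eta\le1$ and $N\le LT$. The matrix $\Gamma(0)^{-1/2}D\Gamma(0)^{-1/2}$ has norm at most $L$, and at most $(1-1/L)T$ of its eigenvalues are below $1/L$.

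(C) $1/p\le\eta\le1$ and $D=0$. The centred data have rank $T-1$, if necessary after appending the indicators. The dimension $N$ is arbitrary.

Without regularization $\widehat R$ has rank at most $T+p$, so the bound in (A) is essentially the condition for a nondegenerate classical fit. In (B) and (C), $Np/T$ may diverge. Appendix B gives examples.

Put $\rho=1$ in case (A) and $\rho=\eta$ otherwise, and define
$$\Delta=\eta+\rho^{-\gamma/2}p^{1-\gamma/2}+T^{-1/3}.$$

### 4.2 Bootstrap validity for mean statistics

**Theorem 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold. Let $u,v\in\mathbb R^N$ be deterministic, with $u^\top\Gamma(0)u=v^\top\Gamma(0)v=1$. Then w.o.p.*
$$\sup_\omega\big|u^\top\{\widehat W(\omega)-W(\omega)\}v\big|\le C\Delta .$$
*The probability bound is uniform in $u$ and $v$.*

**Theorem 4.2.** *Suppose that Assumptions 4.1 and 4.2 hold. Let $\mathcal C$ be any deterministic $m\times N$ matrix, $3\le m\le T^L$. Then w.o.p.*
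$$\sup_{\mathcal R}\Big|\mathbb P^*\{\sqrt T\,\mathcal C(\bar y^*-\bar y)\in\mathcal R\}-\mathbb P\{\sqrt T\,\mathcal C(\bar y-\mu)\in\mathcal R\}\Big|\le C(\Delta\log^2m)^{1/3}+CT^{-1/20},\tag{4.1}$$
*where $\mathcal R$ ranges over all hyperrectangles in $\mathbb R^m$.*

Taking $\gamma=3$ and combining cases (B) and (C) gives a single rule.

**Corollary 4.3.** *Let $D=0$, $\eta=p^{-1/5}$, $p/\log^{10}T\to\infty$ and $p\le T^a$. Append the indicators if $N>T/2$. Under Assumption 4.1, the left side of (4.1) tends to zero in probability for every sequence of dimensions $N$.*

**Remark 4.1.** With $\mathcal C=I$, one obtains asymptotically exact simultaneous confidence intervals for all coordinates when $N$ is polynomial in $T$. By case (A), the classical sieve is valid for a fixed number of linear combinations whenever $N=o(T)$, at every order allowed in that case.

### 4.3 Eigenvalues of the fitted long-run covariance matrix

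For $s>0$, let $\Lambda_s$ follow the free log-normal law, which is the free multiplicative analogue of the normal law on $(0,\infty)$. It has compact support in $(0,\infty)$, satisfies $1/\Lambda_s\overset d=\Lambda_s$, and has moments
$$m_n(s)=e^{ns/2}\sum_{j=0}^{n-1}\frac{s^jn^{j-1}}{j!}\binom n{j+1}.$$
These solve
$$m_n'=\frac n2\Big(m_n+\sum_{j=1}^{n-1}m_jm_{n-j}\Big),\qquad m_n(0)=1;\tag{4.2}$$
see Biane (1997) and Zhong (2015).

**Theorem 4.4.** *Suppose that Assumption 4.1 holds, $\eta=0$, $p\to\infty$, $p\le T^a$ and $Np/T\to\kappa\in(0,1)$. Put $s=-2\log(1-\kappa)$. Then the empirical eigenvalue distribution of $\Omega^{-1/2}\widehat\Omega\,\Omega^{-1/2}$ converges weakly, in probability, to the law of $(1-\kappa)\Lambda_s$.*

The limit depends neither on the dynamics nor on the innovation law. Its mean is one, in agreement with Theorem 4.1. Its variance is $s$, and its reciprocal has mean $(1-\kappa)^{-2}$.

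**Corollary 4.5.** *Let $\mathcal Q=T(\bar y-\mu)^\top\Omega^{-1}(\bar y-\mu)$ and $\mathcal Q^*=T(\bar y^*-\bar y)^\top\Omega^{-1}(\bar y^*-\bar y)$. Under the conditions of Theorem 4.4,*
$$\operatorname{Var}^*(\mathcal Q^*)/\operatorname{Var}(\mathcal Q)\ge1-2\log(1-\kappa)-o_P(1).$$

## 5 Conclusions and discussions

Whether dimension harms the AR-sieve bootstrap depends on the statistic. A dense Yule–Walker fit makes errors of constant order, but these cancel in every direction chosen in advance. Linear and maximum-type statistics of the mean therefore need no dimension reduction. Quadratic statistics detect the errors, whose limiting distribution is given by Theorem 4.4.

Three limitations remain. The exponent $a$ has not been optimized. The proofs use a linear process with independent components, so our assumptions do not contain the mixing assumptions of Bi et al. (2021). Finally, the results are asymptotic, and we have not studied the choice of $p$ and $\eta$ in finite samples.

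## Appendix A Technical proofs of theorems

**Conventions.** The letter $P$ denotes a bound of the form $C(p\log T)^{C_0}$, with $C_0$ absolute, and may change from line to line. Only finitely many exponents occur. We choose $a$ so that every such $P$ is at most $T^{1/100}$ for large $T$.

The procedure is equivariant under invertible linear maps when $D$ is transformed as a covariance matrix. We may therefore assume $\mu=0$ and $\Gamma(0)=I$, so that $cI\le W\le CI$. Put $\kappa_T=N(p+1)/T$ and
$$Y=T^{-1/2}(y_1,\dots,y_T)=\sum_j\Psi_jE_j,\qquad E_j=T^{-1/2}(\varepsilon_{1-j},\dots,\varepsilon_{T-j}).$$
Let $Y^g$ be the same matrix built from independent standard *complex* Gaussian innovations.

Let $S$ be the cyclic shift for which column $t$ of $YS$ is column $t-1$ of $Y$. Let $X$ have block rows $Y,YS,\dots,YS^p$, and let $X_-$ omit the first of them. The circular counterpart of $\widehat R$ is
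$$R^\circ=XX^\dagger+\eta I\otimes\Theta,\qquad\Theta=YY^\dagger+D.$$
The circular autocovariances satisfy
$$\mathbb E\,YS^{-k}Y^\dagger=(1-k/T)\Gamma(k)+(k/T)\Gamma(k-T),\qquad0\le k\le T.\tag{A.1}$$

Let $\Pi_0$ be the centring projection. Let $J_k$ be the $T\times(T+p)$ matrix that delays by $k$ steps and pads with zeros. If $\widehat X$ has block rows $Y\Pi_0J_k$, then
$$\widehat R=\widehat X\widehat X^\dagger+\eta I\otimes(Y\Pi_0Y^\dagger+D).$$
Let $\Pi$ project onto the vectors that are supported on $\{p+1,\dots,T\}$ and sum to zero. The matrices $X$ and $\widehat X$ agree on such vectors, so
$$\widehat R,\ R^\circ\ \ge\ \underline R:=X\Pi X^\dagger+\eta I\otimes(Y\Pi Y^\dagger+D).\tag{A.2}$$
Each matrix $\Pi_0J_kJ_l^\dagger\Pi_0-S^{k-l}$ has rank at most $p+2$ and norm at most 2. Hence
$$\widehat R-R^\circ=\sum_{i\le P}b_i\tilde b_i^\dagger,\tag{A.3}$$
where every $b_i,\tilde b_i$ has the form $\iota_kYw$ with $w$ deterministic and $\|w\|\le2$.

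In cases (A) and (B), let $\mathcal E$ be the set of matrices $Y$ with $\|Y\|\le C$ and $\underline R\ge c\rho I$. Lemma C.3 shows that $Y,Y^g\in\mathcal E$ w.o.p.

In these two cases we may also assume that $\Psi_j=0$ for $|j|>T$ and that the real innovations are bounded by $2\log T$. Indeed, the discarded part of the filter contributes $O(T^{-5/2})$ to $\|Y\|_F$ in every $L^q$, and $O(T^{-3})$ to $W$. Truncating the innovations at $\log T$ and standardizing them changes $Y$, w.o.p., by less than any negative power of $T$. The matrix functions used below are $P$-Lipschitz within distance $1/P$ of $\mathcal E$, so both changes are negligible.

### Proof of Theorem 4.1

*Step 1: sensitivity of the fit in cases (A) and (B).* Take complex Gaussian innovations and put $Y(\delta)=\sum_je^{ij\delta}\Psi_jE_j$. Form $X$, $\Theta$, $R=R^\circ$, $A=A_R$ and $\Sigma=\Sigma_R$ from $Y(\delta)$. Superscripts in parentheses denote derivatives in $\delta$.

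By Lemma C.3(i), w.o.p., for all $\delta$ and $n\le\gamma$,
$$\|Y^{(n)}\|+\eta\|\Theta^{(n)}\|\le C,\qquad\|X^{(n)}\|\le C(1+\sqrt{\kappa_T}),\tag{A.4}$$
and in case (B) also $\|\Theta^{(n)}\|\le C$. Put $h=2\pi/T$. The lower bounds of Lemma C.3(ii) and (iii) then persist for $0\le\delta\le\gamma h$. We claim that on this interval
$$G_n:=\Sigma^{-1/2}A^{(n)}R^{1/2}\quad\text{satisfies}\quad\|G_n\|\le C\rho^{-n/2},\qquad 1\le n\le\gamma.\tag{A.5}$$

Let $\kappa_1$ be the constant of Lemma C.3, and suppose first that $\kappa_T\le\kappa_1$. Put $B_l=R^{-1/2}R^{(l)}R^{-1/2}$. Since $\|R^{-1/2}X\|\le1$ and $R\ge c\rho I$, we have $\|B_1\|\le C\rho^{-1/2}$ and $\|B_l\|\le C/\rho$ for $l\ge2$. Differentiate $AR=(\Sigma,0,\dots,0)$ $n$ times and multiply on the right by $A^{(n)\dagger}$, whose first block vanishes. This gives
$$G_nG_n^\dagger=-\sum_{l=1}^n\binom nlG_{n-l}B_lG_n^\dagger.$$
As $\|G_0\|=1$, induction proves (A.5).

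Suppose next that $\kappa_T>\kappa_1$, so that case (B) applies. The lag coefficients are
$$(A_1,\dots,A_p)=-Y(Q+\eta I)^{-1}X_-^\dagger(I\otimes\Theta^{-1}),\qquad Q=X_-^\dagger(I\otimes\Theta^{-1})X_-.$$
Here $Q\ge c\kappa_TI$ and $\|Q^{(n)}\|\le C\kappa_T$. Thus $(Q+\eta I)^{-1}$ and its derivatives are $O(1/\kappa_T)$, and $\|A^{(n)}\|\le C\kappa_T^{-1/2}$ for $n\ge1$. Since $\|R\|\le C\kappa_T$ and $\Sigma\ge c\eta I$, (A.5) follows again.

Finally, $R\iota_0=XY^\dagger+\eta\iota_0\Theta$ and $\kappa_T\le Cp$. Hence $\|R^{1/2}\iota_0\|\le C$ and $\|R^{-1/2}R^{(n)}\iota_0\|\le C\sqrt{p/\rho}$. Lemma C.2 with $\beta=C\rho^{-1/2}$ now gives, w.o.p.,
$$\sup_{0\le\delta\le\gamma h}\|\partial_\delta^\gamma\Gamma_R(k)\|\le C(k/\rho)^{\gamma/2}\qquad\text{for all }k\ge p.\tag{A.6}$$

*Step 2: modulation.* Let $Z_k(\delta)=\Gamma_R(k)$ if $R$ is invertible, and $Z_k(\delta)=0$ otherwise. Since $\|Z_k\|\le\|R_{00}\|$, exceptional events contribute less than any negative power of $T$ to its expectation.

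Take $\delta\in h\mathbb Z$ and replace $y_t$ by $e^{it\delta}y_t$. This multiplies the circular autocovariance at lag $l$ by $e^{il\delta}$. It therefore multiplies $A_j$ by $e^{ij\delta}$ and $Z_k$ by $e^{ik\delta}$. On the other hand,
$$e^{it\delta}y_t=\sum_je^{ij\delta}\Psi_j\,\big(e^{i(t-j)\delta}\varepsilon_{t-j}\big),$$
so the modulated data matrix has the law of $Y(\delta)$. Consequently $\mathbb EZ_k(lh)=e^{iklh}\,\mathbb EZ_k(0)$ for all integers $l$.

Take the $\gamma$th finite difference in $l$ and apply (A.6):
$$|e^{ikh}-1|^\gamma\,\|\mathbb EZ_k(0)\|\le Ch^\gamma(k/\rho)^{\gamma/2}.$$
For $k\le T/2$ we have $|e^{ikh}-1|\ge2kh/\pi$. Therefore
$$\|\mathbb EZ_k(0)\|\le C(\rho k)^{-\gamma/2},\qquad p<k\le T/2.\tag{A.7}$$

Use (2.2) and (A.1) for $|k|\le p$, (A.7) for $p<|k|\le T/2$, and Lemma C.1 for the remaining lags. This yields
$$\big\|\mathbb E[W_{R^\circ(Y^g)}(\omega);\,Y^g\in\mathcal E]-W(\omega)\big\|\le C\big(\eta+\rho^{-\gamma/2}p^{1-\gamma/2}\big)+P/T.$$
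Lemma C.5 now proves the theorem at each fixed $\omega$. Both $W$ and $\widehat W$ are $P$-Lipschitz in $\omega$, so a union bound over a grid gives the supremum.

*Step 3: case (C).* The centred data matrix is a bijection from the range of $\Pi_0$ onto the span of the data. By equivariance, the fit is the image of the fit to the deterministic data matrix $\Pi_0$. Thus, in the original coordinates,
$$\widehat W(\omega)=Y\Pi_0W_{R_1}(\omega)\Pi_0Y^\dagger,\qquad(R_1)_{kl}=\Pi_0J_kJ_l^\dagger\Pi_0+\eta1\{k=l\}I.\tag{A.8}$$
The constant direction decouples in $R_1$ and is annihilated by $\Pi_0$.

Let $(R_2)_{kl}=S^{k-l}+\eta1\{k=l\}I$. Both $R_1$ and $R_2$ lie between $\eta I$ and $(p+2)I$, and their difference has rank at most $P$. The map $R\mapsto W_R(\omega)$ uses a bounded number of products and inverses. Hence $\Pi_0W_{R_1}\Pi_0-W_{R_2}$ has rank at most $P$, and by Lemma C.1 it has norm at most $P$. The linear map $\varepsilon\mapsto Y^\dagger u$ has norm at most $CT^{-1/2}$. It follows that
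$$\mathbb E\,u^\dagger\widehat W(\omega)v=\mathbb E\,u^\dagger YW_{R_2}(\omega)Y^\dagger v+O(P/T).$$

Now $\Gamma_{R_2}(k)=w_kS^{-k}$, where $w_k$ is the scalar Yule–Walker extension of $w_0=1+\eta$, $w_1=\dots=w_p=1$. In particular $|w_k|\le2$. By (A.1) and Lemma C.1, the last expectation is $u^\dagger W(\omega)v+O(\eta+p^{-\gamma}+P/T)$.

By (A.8), $u^\dagger\widehat W(\omega)v$ is a quadratic form in the innovations, with spectral norm at most $P/T$ and Frobenius norm at most $P/\sqrt T$. The Hanson–Wright inequality bounds its fluctuation by $T^{-1/3}$ w.o.p. The same inequality gives $\|Y^\dagger u\|+\|Y^\dagger v\|\le C$, so the grid argument applies again. ∎

### Proof of Theorem 4.2

We use two results of Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1 and Remark 4.1). Both concern probabilities of hyperrectangles in $\mathbb R^m$, with coordinate variances bounded below.

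- If $n$ independent centred vectors have coordinates with sub-exponential norm at most $B\ge1$, their normalized sum is within $C\{B^6\log^7(mn)/n\}^{1/6}$ of the Gaussian law with the same covariance. This is their bound with $B_n=CB^3$.
- Two centred Gaussian laws whose covariances differ entrywise by at most $\Delta$ are within $C(\Delta\log^2m)^{1/3}$ of each other.

We may assume that $\Delta$ is small and that the rows $c_j^\top$ of $\mathcal C$ are unit vectors.

Extend the residuals to $1\le t\le T+p$ as the columns of $\sqrt T\widehat A\widehat X$. Then
$$\widehat\Sigma=T^{-1}\sum_{t=1}^{T+p}\widehat e_t\widehat e_t^\top+\Sigma_\eta,\qquad\Sigma_*:=\operatorname{Cov}^*(e_t^*)=\frac1{T-p}\sum_{t=p+1}^T\widehat e_t\widehat e_t^\top-\bar e\bar e^\top+\Sigma_\eta.\tag{A.9}$$
W.o.p., uniformly in $j$, $t$ and $|z|=1$,
$$|c_j^\top\widehat A(z)^{-1}\widehat e_t|\le CT^{1/10},\qquad|c_j^\top\widehat A(z)^{-1}\bar e|\le CT^{-2/5}.\tag{A.10}$$
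In cases (A) and (B), this follows from Lemma C.4 and a grid in $z$, because $\widehat A(z)^{-1}\widehat A\widehat X$ is an odd function of $Y$. In case (C), that matrix is $Y$ times a deterministic matrix of norm at most $P$, and sub-Gaussian tails suffice.

By (A.9) and (A.10), the bootstrap spectral density $W_*$ satisfies $|c_i^\top(W_*-\widehat W)c_j|\le CpT^{-4/5}$. The covariance of a normalized sample mean is the Fejér mean of the spectral density. Theorem 4.1 and a union bound thus show that the two vectors in (4.1) have covariances differing entrywise by at most $C\Delta$.

It remains to apply the Gaussian approximation to both vectors. Write $\sqrt T\bar y=T^{-1/2}\sum_sV_s\varepsilon_s$ with $V_s=\sum_{t=1}^T\Psi_{t-s}$. Here $\|V_s\|\le L$ and $\sum_{s\notin[1,T]}\|V_s\|^2\le C$. Merging the terms with $s\notin[1,T]$ leaves $T+1$ independent summands with $B\le C$.

Similarly, $\sqrt T(\bar y^*-\bar y)=T^{-1/2}\sum_{s\le T}\widehat V_se_s^*$, where
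$$\widehat V_s=\frac1{2\pi}\int_{-\pi}^{\pi}\widehat A(e^{i\omega})^{-1}\sum_{t=1}^Te^{-i(t-s)\omega}\,d\omega.$$
The Dirichlet kernel has $L^1$ norm $O(\log T)$. Hence the resampled part of $c_j^\top\widehat V_se_s^*$ is bounded by $CT^{1/10}\log T$, and its Gaussian part has standard deviation $O(\log T)$. By Lemma C.1, applied to $R_1$ in case (C), the term with index $s\le0$ has standard deviation at most $P/(1+|s|)$. Merge these terms and apply Bernstein's inequality. Again there are $T+1$ summands, now with $B\le T^{1/9}$. The two cited bounds give (4.1). ∎

### Proof of Theorem 4.4

After enlarging $L$, case (A) holds. Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $|B|_2=N^{-1/2}\|B\|_F$. Fix $x>0$, on which constants may now depend, and put $\psi(B)=\operatorname{tr}(xI+B^\dagger B)^{-1}$. This function is bounded, unitarily invariant and Lipschitz for $|\cdot|_2$.

Form $R=R^\circ$ from $Y^g$, and let $F^y=\Sigma_R^{-1/2}A_R$, set to zero if $R$ is singular. Then $F^y(1)^\dagger F^y(1)=W_R(0)^{-1}$. We shall prove
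$$\mathbb E\,\psi\big(F^y(1)\Omega^{1/2}\big)\to\mathbb E\{x+\Lambda_s/(1-\kappa)\}^{-1}.\tag{A.11}$$
Lemma C.5, applied to the diagonal entries, then gives the same limit in probability for $\operatorname{tr}(xI+\Omega^{1/2}\widehat\Omega^{-1}\Omega^{1/2})^{-1}$. Convergence of Stieltjes transforms and $1/\Lambda_s\overset d=\Lambda_s$ yield the theorem.

*Step 1: comparison with white noise.* Take $\Phi_j,H_j,\xi_t$ from Lemma C.6. Put
$$\Xi=T^{-1/2}(\xi_1,\dots,\xi_T),\qquad Y'=\sum_jH_j\Xi S^j,$$
and form $X'$ from $Y'$. Delaying $\Xi$ cyclically by $j$ steps, instead of in time, changes at most $j$ columns. Hence $\mathbb E\|Y^g-Y'\|_F^2\le CN/T$ and $|X-X'|_2=O_P(N^{-1/2})$.

Put $\ell=\lfloor p^{1/5}\rfloor$ and $\vartheta=p^{-2/5}$. Let $F$ and $\mathbf F$ be the white-noise polynomial and residual of order $p-\ell$ in Lemma C.7. Define
$$\widetilde A(z)=F(z)\sum_{j\le\ell}\Phi_jz^j,$$
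which has degree at most $p$. The following bounds hold with probability tending to one.

The matrices $X,X',R^{-1}$ and the coefficient rows $F,\widetilde A,F^y$ have bounded norms. Since $\sum_j\Phi_jY'S^j=\Xi$, we have $\|\widetilde AX'-\mathbf F\|\le C\ell^{-2}$. Up to an error $O(\ell^{-2})$, the rows of $X'_-$ lie in the row space of $\Xi S,\dots,\Xi S^{p+\ell}$. Lemma C.7(ii) therefore gives $\|\mathbf FX_-'^\dagger\|\le C(\sqrt{\ell/p}+\ell^{-2})$. As $N^{-1/2}=o(\vartheta)$,
$$|\widetilde AX-\mathbf F|_2+|\widetilde AXX_-^\dagger|_2\le C\vartheta.$$

The row $\widetilde A-\widetilde A_0A_R$ has zero first block, and its other blocks are $\widetilde AXX_-^\dagger(X_-X_-^\dagger)^{-1}$. Thus $|\widetilde A-BF^y|_2\le C\vartheta$ for $B=\widetilde A_0\Sigma_R^{1/2}$. Both $F^yX$ and $\mathbf F$ have orthonormal rows, so $|BB^\dagger-I|_2\le C\vartheta$. Replace $B$ by its unitary polar factor $O$ and apply Parseval's identity:
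$$\frac1T\sum_{z^T=1}|\widetilde A(z)-OF^y(z)|_2^2\le Cp^{-4/5}.$$

Let $\mathcal Z$ be the set of $T$th roots of unity with $|\arg z|\le p^{-3/5}$. The average of these squared distances over $\mathcal Z$ is $O(p^{-1/5})$. On $\mathcal Z$, the matrix $\sum_{j\le\ell}\Phi_jz^j\Omega^{1/2}$ is within $o(1)$ of the unitary matrix $\Phi(1)\Omega^{1/2}$. The singular values of $\widetilde A(z)\Omega^{1/2}$ are therefore those of $F(z)$, up to factors $1+o(1)$. By Lemma C.7(i), the average of $\mathbb E\psi(F^y(z)\Omega^{1/2})$ over $\mathcal Z$ has the limit in (A.11).

*Step 2: removal of the average.* Let $e^{i\delta}\in\mathcal Z$. By modulation, $F^y(e^{i\delta})$ has the same law as $F^y(1)$ computed from $Y(\delta)$. By (A.4), w.o.p. $\|R^\circ(\delta)-R^\circ(0)\|\le C|\delta|$, while $R^\circ(0)\ge cI$. The two coefficient rows thus differ by $O(|\delta|)$. Their values at $z=1$ differ by $O(|\delta|\sqrt p)=O(p^{-1/10})$. Hence $\mathbb E\psi(F^y(z)\Omega^{1/2})$ is constant on $\mathcal Z$ up to $o(1)$, which proves (A.11). ∎

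### Proof of Corollary 4.5

For independent centred vectors $Z_t$ with covariances $K_t$, and $K=\sum_tK_t$,
$$\operatorname{Var}\Big\|\sum_tZ_t\Big\|^2=2\operatorname{Tr}K^2+\sum_t\big(\operatorname{Var}\|Z_t\|^2-2\operatorname{Tr}K_t^2\big).$$
Apply this to the two sums in the proof of Theorem 4.2, multiplied by $\Omega^{-1/2}$. In both, $\|K_t\|\le P/T$ and $\|K\|\le P$, so $\sum_t\operatorname{Tr}K_t^2=o(N)$.

For the data, $K=I+o(1)$ and $\operatorname{Var}\|Z_t\|^2\le C\operatorname{Tr}K_t^2$. Hence $\operatorname{Var}\mathcal Q\sim2N$.

For the bootstrap, $K=\Omega^{-1/2}W_*(0)\Omega^{-1/2}+O(P/T)$. By (A.9), $W_*(0)-T(T-p)^{-1}\widehat\Omega$ has rank at most $2p+1=o(N)$. Theorem 4.4 therefore gives $\operatorname{tr}K^2\ge1+s-o_P(1)$. ∎

## Appendix B Discussion of the assumptions

Assumption 4.1 is invariant under invertible linear maps of $y_t$. It thus places no restriction on the eigenvalues of $\Gamma(0)$ and implies no sparsity.

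Consider the factor model $y_t=\mu+Qf_t+u_t$ with $r\le N$ factors. Suppose that $f_t$ and $u_t$ are independent and that each satisfies Assumption 4.1 in its own dimension. Since $\Gamma(0)=Q\Gamma_f(0)Q^\top+\Gamma_u(0)$, both $\Gamma(0)^{-1/2}Q\Gamma_f(0)^{1/2}$ and $\Gamma(0)^{-1/2}\Gamma_u(0)^{1/2}$ are contractions. Hence $y_t$ satisfies Assumption 4.1 with constant $2L$, for every loading matrix $Q$.

With $D=0$, case (B) asks only that $N\le(1-1/L)T$. With $D=I$ and $I/L\le\Gamma_u(0)\le LI$, the matrix $\Gamma(0)^{-1}$ has norm at most $L$ and at most $r$ eigenvalues below $1/L$. Case (B) then covers all $N\le LT$ and $r\le(1-1/L)T$, without indicators.

## Appendix C Auxiliary lemmas and proofs

### C.1 Auxiliary results for the Yule–Walker map

**Lemma C.1.** *If $P^{-1}I\le R\le PI$, then $A_R(e^{i\omega})^{-1}$, $W_R(\omega)$ and their first two derivatives in $\omega$ have norm at most $P$. In particular, $\sum_{|k|>T/2}\|\Gamma_R(k)\|\le P/T$.*

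*Proof.* Identify a row polynomial $b(z)$ of degree at most $p$ with its coefficient row, and put $\|b\|_R^2=bRb^\dagger$. If $\deg b<p$, then $\|zb\|_R=\|b\|_R$, and $zb$ is orthogonal to the rows of $A_R$.

Fix a unit vector $u$ and $|z_0|=1$, and let $w=u^\dagger A_R(z_0)$. Polynomial division gives $u^\dagger A_R(z)-w=(1-\bar z_0z)b(z)$, with $\deg b<p$ and $\|b\|_R\le P$. Thus $b+w=u^\dagger A_R+\bar z_0zb$ is an orthogonal decomposition, and
$$P^{-1}\le u^\dagger\Sigma_Ru=\|b+w\|_R^2-\|b\|_R^2\le P\|w\|.$$
This bounds $A_R(z_0)^{-1}$. Differentiation gives the other bounds, and hence $\|\Gamma_R(k)\|\le P/k^2$. ∎

**Lemma C.2.** *Let $R(\delta)$ be a smooth family of positive definite block Toeplitz matrices. Suppose that, at a given $\delta$ and for $0\le n\le\gamma$,*
$$\|\Sigma_R^{-1/2}A_R^{(n)}R^{1/2}\|\le\beta^n,\qquad\|R^{-1/2}R^{(n)}\iota_0\|\le K(\beta\sqrt p)^n.$$
*Then $\|\partial_\delta^\gamma\Gamma_R(k)\|\le CK^2(\beta\sqrt k)^\gamma$ for all $k\ge p$.*

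*Proof.* Fix a unit vector $v$. Let $g_k$ stack $\Gamma_R(k)v,\dots,\Gamma_R(k-p)v$, and put $h_{n,k}=\|R^{-1/2}g_k^{(n)}\|$. Since $g_0=R\iota_0v$, we have $h_{n,0}\le K(\beta\sqrt p)^n$.

The leading and trailing $Np\times Np$ submatrices of $R$ are the same matrix $R_-$. Block inversion gives
$$R^{-1}=A_R^\dagger\Sigma_R^{-1}A_R+\operatorname{diag}(0,R_-^{-1}),\qquad R^{-1}\ge\operatorname{diag}(R_-^{-1},0).\tag{C.1}$$
The last $p$ blocks of $g_k^{(n)}$ are the first $p$ blocks of $g_{k-1}^{(n)}$. Therefore
$$h_{n,k}^2\le h_{n,k-1}^2+\|\Sigma_R^{-1/2}A_Rg_k^{(n)}\|^2.$$
By (2.2), $A_Rg_k=0$ for $k\ge1$. Differentiating this identity yields
$$h_{n,k}^2\le h_{n,k-1}^2+\Big\{\sum_{l=1}^n\binom nl\beta^lh_{n-l,k}\Big\}^2.$$
Summing over $k$ and using induction on $n$ gives $h_{n,k}\le CK(\beta\sqrt{p+k})^n$. Finally, $\|\iota_0^\dagger g_k^{(\gamma)}\|\le\|R^{1/2}\iota_0\|\,h_{\gamma,k}\le Kh_{\gamma,k}$. ∎

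### C.2 Auxiliary results for the data matrices

We first state the random matrix results that we use. Let $H=H_0+\sum_\nu\varepsilon_\nu H_\nu$ be a Hermitian $d\times d$ matrix, where the $\varepsilon_\nu$ are independent, real, centred and of unit variance. Put
$$\sigma^2=\Big\|\sum_\nu H_\nu^2\Big\|,\qquad\mathsf v^2=\sup_{\|B\|_F\le1}\sum_\nu|\operatorname{Tr}H_\nu B|^2,\qquad\mathsf r=\max_\nu\operatorname{ess\,sup}\|\varepsilon_\nu H_\nu\|.$$
Let $H_G$ and $H_{\rm free}$ have Gaussian and free semicircular coefficients, respectively. The following are the spectrum universality, sharp concentration and resolvent universality theorems of Brailovskaya and van Handel (2024, Section 2).

**(F1)** With probability at least $1-3de^{-t}$, every eigenvalue of $H$ is within
$$C\{(\mathsf v\sigma)^{1/2}(\log d)^{3/4}+\mathsf v\sqrt t+\mathsf r^{1/3}\sigma^{2/3}t^{2/3}+\mathsf rt\}$$
of the spectrum of $H_{\rm free}$, and also of that of $H_G$. For Gaussian coefficients, the first assertion holds without the terms in $\mathsf r$ (Bandeira et al., 2023, Theorem 2.1).

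**(F2)** $\|\mathbb E\varphi(H)-\mathbb E\varphi(H_G)\|\le C(\mathsf r\sigma^2+\mathsf r^3\log d)\|\varphi\|_{W^{5,1}}$.

Call a matrix *affine* if it is a deterministic matrix plus at most $P$ terms $BYB'$ or $BY^\dagger B'$, where all deterministic matrices have norm at most $P$ and dimensions at most $PT$.

In cases (A) and (B), a Hermitian affine matrix has the form $H_0+\sum_\nu(\varepsilon_\nu K_\nu+\bar\varepsilon_\nu K_\nu^\dagger)$, with $O(T^2)$ indices $\nu=(i,t)$. Here
$$K_{it}=T^{-1/2}\sum_nB_n\mathsf e_i\mathsf e_t^\top B_n',\qquad\sum_n\|B_n\|\|B_n'\|\le P,$$
where $\mathsf e_i,\mathsf e_t$ are coordinate vectors. For unit vectors $u,v$ and any contraction $U$, it follows that
$$\sum_\nu|u^\dagger K_\nu v|^2\le\frac PT,\qquad\sum_\nu\big(\|K_\nu v\|^2+\|K_\nu^\dagger v\|^2\big)\le P,\qquad\Big\|\sum_\nu K_\nu UK_\nu\Big\|\le\frac PT.\tag{C.2}$$
The second bound uses $N'\le CT$. The third uses $\sum_{i,t}\mathsf e_i\mathsf e_t^\top B\,\mathsf e_i\mathsf e_t^\top=B^\top$.

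The same representation gives $\sigma\le P$ and $\mathsf v\le P/\sqrt T$, and $\mathsf r\le P/\sqrt T$ for the truncated innovations. With $t=\log^2T$, the distance in (F1) is at most $PT^{-1/6}$.

**Lemma C.3.** *In cases (A) and (B), the following hold w.o.p., for both the real and the complex Gaussian innovations.*

*(i) For $|j|\le T$, $\|E_j\|\le C$, and the matrix with block rows $E_j,E_jS,\dots,E_jS^p$ has norm at most $C(1+\sqrt{\kappa_T})$.*

*(ii) $Y\in\mathcal E$, and in case (B), $\Theta\ge cI$.*

*(iii) There is a constant $\kappa_1>1$ such that $X_-^\dagger X_-\ge c\kappa_TI$ if $\kappa_T>\kappa_1$.*

*Proof.* Let $Z=\sum_\nu\varepsilon_\nu Z_\nu$ be one of the linear matrices below, splitting complex innovations into real and imaginary parts. The positive spectrum of
$$\begin{pmatrix}I&Z\\Z^\dagger&-I\end{pmatrix}$$
consists of the numbers $\sqrt{1+\lambda}$ with $\lambda$ in the spectrum of $ZZ^\dagger$. Its negative spectrum lies in $(-\infty,-1]$. Thus (F1) places the eigenvalues of $ZZ^\dagger$ within $o(1)$ of the spectra of its free and Gaussian versions.

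Represent the semicircular variables as $l_\nu+l_\nu^\dagger$, with $l_\nu^\dagger l_{\nu'}=1\{\nu=\nu'\}$. Then $Z_{\rm free}^\dagger=V_1+V_2^\dagger$, where $V_1^\dagger V_1=\mathbb EZZ^\dagger\otimes1$ and $V_2^\dagger V_2=\mathbb EZ^\dagger Z\otimes1$. Hence w.o.p.
$$\begin{aligned}\|Z\|&\le\|\mathbb EZZ^\dagger\|^{1/2}+\|\mathbb EZ^\dagger Z\|^{1/2}+o(1),\\ \lambda_{\min}(ZZ^\dagger)^{1/2}&\ge\lambda_{\min}(\mathbb EZZ^\dagger)^{1/2}-\|\mathbb EZ^\dagger Z\|^{1/2}-o(1).\end{aligned}\tag{C.3}$$

For the stacked matrix in (i), the two expectations are $I$ and $N'(p+1)T^{-1}I$. The same computation with $p=0$ handles $E_j$. For (iii), take $Z=X_-^\dagger$. Then $\mathbb EZZ^\dagger\ge cpNT^{-1}I$, and $\|\mathbb EZ^\dagger Z\|\le C$ by (A.1).

For (ii) in case (A), put $\iota(\omega)=\sum_ke^{ik\omega}\iota_k$ and $R_0=(2\pi)^{-1}\int\iota W\iota^\dagger$. Take $Z=R_0^{-1/2}X\Pi$. Then $\mathbb EZZ^\dagger=I+O(p/T)$, and stationarity gives
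$$\|\mathbb EZ^\dagger Z\|\le T^{-1}\sup_\omega\operatorname{Tr}\{W(\omega)\iota(\omega)^\dagger R_0^{-1}\iota(\omega)\}.$$
The inverse of a compression of a positive operator is at most the compression of its inverse. Thus $R_0^{-1}\le(2\pi)^{-1}\int\iota W^{-1}\iota^\dagger$. It follows that $\iota(\omega)^\dagger R_0^{-1}\iota(\omega)$ is at most $p+1$ times the Fejér mean of $W^{-1}$ at $\omega$. Since $W^{-1}$ is uniformly Lipschitz, $\|\mathbb EZ^\dagger Z\|\le(1+o(1))\kappa_T$. Now (C.3) gives $X\Pi X^\dagger\ge cI$.

In case (B), let $\mathcal U$ be spanned by the eigenvectors of $D$ with eigenvalue below $1/L$. Take real Gaussian innovations first. For a unit vector $u$, the vector $\Pi Y^\dagger u$ has covariance at least $c/T$ on the range of $\Pi$. Hence
$$\mathbb P(\|\Pi Y^\dagger u\|\le2\epsilon)\le(C\epsilon)^{T-p-1}.$$
The unit sphere of $\mathcal U$ has an $\epsilon/C$-net with at most $(C/\epsilon)^{(1-1/L)T}$ points. For a small constant $\epsilon$, a union bound and $\|Y\|\le C$ give $\|\Pi Y^\dagger u\|\ge\epsilon\|u\|$ on $\mathcal U$ w.o.p. In the complex case both exponents double. By (F1), the bound passes to the real non-Gaussian innovations.

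Finally, for $u=u_1+u_2$ with $u_1\in\mathcal U$ and $u_2\perp\mathcal U$, we have $u^\dagger Du\ge\|u_2\|^2/L$ and $\|\Pi Y^\dagger u\|\ge c\|u_1\|-C\|u_2\|$. Thus $Y\Pi Y^\dagger+D\ge cI$. ∎

Call a matrix function $r(Y)$ *admissible* if it is built from affine matrices by an absolutely bounded number of sums, products and inverses, and every inverse has norm at most $P$ on $\mathcal E$.

**Lemma C.4.** *In cases (A) and (B), let $r$ be admissible and let $u,v$ be deterministic unit vectors. Then w.o.p.*
$$\big|u^\dagger r(Y)v-\mathbb E[u^\dagger r(Y^g)v;\,Y^g\in\mathcal E]\big|\le T^{-2/5}.$$
*If $r(-Y)=-r(Y)$, the expectation is zero.*

*Proof.* We use the standard linearization of rational expressions (see Helton, Mai and Speicher, 2018). Write $r=UH^{-1}V$, with $H$ affine and $U,V$ deterministic and bounded. Direct sums represent sums. An affine matrix $B$, a product and an inverse are represented, respectively, by
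$$\begin{pmatrix}I&-B\\0&I\end{pmatrix},\qquad\begin{pmatrix}H_1&-V_1U_2\\0&H_2\end{pmatrix},\qquad\begin{pmatrix}H_1&V_1\\U_1&0\end{pmatrix}.$$
Block inversion shows inductively that $\|H\|,\|H^{-1}\|\le P$ on $\mathcal E$. Passing to the Hermitian dilation, we may take $H$ Hermitian.

Choose a smooth, compactly supported $\varphi$ that equals $1/x$ for $1/P\le|x|\le P$, with $\|\varphi\|_{W^{5,1}}+\int(1+|s|)^3|\widehat\varphi(s)|\,ds\le P$. Then $f=u^\dagger U\varphi(H)Vv$ is bounded by $P$ and equals $u^\dagger rv$ on $\mathcal E$.

By Fourier inversion and Duhamel's formula, a derivative of $f$ of order $n\le3$ in coordinate $\nu$ is an integral of terms
$$u_0^\dagger\widetilde K_1U_1\widetilde K_2\cdots U_{n-1}\widetilde K_nv_0,\qquad\widetilde K_i\in\{K_\nu,K_\nu^\dagger\},$$
against a measure of total variation at most $P$. The unit vectors $u_0,v_0$ and the unitary matrices $U_i$ do not depend on $\nu$. Thus (C.2) gives, everywhere,
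$$\sum_\nu|\partial_\nu f|^2\le\frac PT,\qquad\sum_\nu|\partial_\nu^2f|\le P,\qquad|\partial_\nu^2f|\le\frac PT,\qquad|\partial_\nu^3f|\le\frac P{T^{3/2}}.$$

By Taylor's formula, the squared oscillations of $f$ in the individual bounded coordinates sum to at most $P/T$ at every point. This implies a sub-Gaussian tail with variance factor $P/T$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.7). Hence $|f-\mathbb Ef|\le P/\sqrt T$ w.o.p.

By (F2), passing to real Gaussian innovations changes $\mathbb Ef$ by at most $P/\sqrt T$. Next interpolate by $\varepsilon_\nu=\sqrt{1-\theta/2}\,g_\nu+i\sqrt{\theta/2}\,g_\nu'$, $0\le\theta\le1$, with independent real standard Gaussians. Integration by parts gives
$$\frac d{d\theta}\mathbb Ef=-\frac12\,\mathbb E\sum_\nu\Big(\frac{\partial^2f}{\partial\varepsilon_\nu^2}+\frac{\partial^2f}{\partial\bar\varepsilon_\nu^2}\Big).$$
This is $O(P/T)$ by the third bound in (C.2), which proves the first assertion. The second holds because $\mathcal E$ and the law of $Y^g$ are symmetric. ∎

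**Lemma C.5.** *In cases (A) and (B), let $\mathcal F(R)$ be $W_R(\omega)$, or $(xI+\Omega^{1/2}W_R(0)^{-1}\Omega^{1/2})^{-1}$ with $x>0$ fixed. For deterministic unit vectors $u,v$, w.o.p.*
$$\big|u^\dagger\mathcal F(\widehat R)v-\mathbb E[u^\dagger\mathcal F(R^\circ(Y^g))v;\,Y^g\in\mathcal E]\big|\le T^{-1/3}.$$

*Proof.* Put $R_\theta=R^\circ+\theta(\widehat R-R^\circ)$ for $0\le\theta\le1$. This matrix is block Toeplitz and even in $Y$. By (A.2) and Lemma C.1, $\mathcal F(R_\theta)$ is admissible.

By the product rule and (A.3), the derivative of $u^\dagger\mathcal F(R_\theta)v$ is a sum of at most $P$ terms
$$\{u^\dagger\mathcal F_1(R_\theta)b_i\}\{\tilde b_i^\dagger\mathcal F_2(R_\theta)v\},$$
with admissible $\mathcal F_1,\mathcal F_2$. The second factor is at most $P$ on $\mathcal E$. The first is odd in $Y$, so Lemma C.4 and a grid in $\theta$ bound it by $2T^{-2/5}$ w.o.p., uniformly in $\theta$. Integrate over $\theta$, and apply Lemma C.4 to $\mathcal F(R^\circ)$. ∎

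### C.3 Auxiliary results for the eigenvalue law

**Lemma C.6.** *The complex Gaussian process with autocovariances $\Gamma$ satisfies $y_t=\sum_{j\ge0}H_j\xi_{t-j}$ and $\xi_t=\sum_{j\ge0}\Phi_jy_{t-j}$. Here $\xi_t$ is standard complex Gaussian white noise, $\Phi(z)H(z)=I$, and $\|\Phi_j\|+\|H_j\|\le C(1+j)^{-3}$.*

*Proof.* We use a conjugation argument of Combes–Thomas type. The operator $R_\infty=(\Gamma(l-k))_{k,l\ge0}$ lies between $cI$ and $CI$. Its conjugate by $\operatorname{diag}(e^{-ik\delta})$ has three bounded derivatives in $\delta$, because $\sum_k|k|^3\|\Gamma(k)\|\le C$. The same is then true of the inverse, whose $(0,j)$ block is $e^{ij\delta}(R_\infty^{-1})_{0j}$. Hence
$$\Phi_j=\{(R_\infty^{-1})_{00}\}^{-1/2}(R_\infty^{-1})_{0j}$$
has the stated decay.

The resulting $\xi_t$ has identity covariance and is orthogonal to $y_{t-1},y_{t-2},\dots$. It is therefore white, and $\Phi W\Phi^\dagger=I$. The coefficients of $H=\Phi^{-1}=W\Phi^\dagger$ are $\mathbb Ey_t\xi_{t-j}^\dagger=\sum_{l\ge0}\Gamma(j+l)\Phi_l^\dagger$. They vanish for $j<0$ and have the stated decay. ∎

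**Lemma C.7.** *Let $N,p,T,s$ be as in Theorem 4.4, and let $1\le\ell=o(p)$. Let $\sqrt T\,\Xi$ be an $N\times T$ standard complex Gaussian matrix. Let $F=\Sigma^{-1/2}A$ be its normalized circular Yule–Walker polynomial of order $p-\ell$, and let $\mathbf F$ be the corresponding residual matrix, which has orthonormal rows.*

*(i) The law of $F(z)$ is the same for all $T$th roots of unity. The eigenvalue distribution of $F(z)^\dagger F(z)$ converges in probability to the law of $\Lambda_s/(1-\kappa)$.*

*(ii) With probability tending to one, the projection of $\mathbf F$ on the row space of $\Xi S,\dots,\Xi S^{p+\ell}$ has norm at most $C\sqrt{\ell/p}$.*

*Proof.* The first assertion in (i) follows by modulation, so take $z=1$.

*Reduction to a Haar shift.* Let $U$ be a Haar unitary matrix independent of $\Xi$. The identity $\mathbb E|\operatorname{Tr}U^k|^2=\min(k,T)$ (Diaconis and Evans, 2001) and the Erdős–Turán inequality show that the discrepancy of its eigenangles is $O_P(T^{-2/3})$. Since $\Xi$ is unitarily invariant, we may conjugate $U$ so that $\|U-S\|=O_P(T^{-2/3})$, without changing the joint law of the matrices $\Xi U^k\Xi^\dagger$.

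The Gram matrix of $\Xi,\dots,\Xi S^{p+\ell}$ lies between $cI$ and $CI$ by Lemma C.3. In this range, $F(1)^\dagger F(1)$ and the squared norm in (ii) are $P$-Lipschitz functions of the Gram matrix. It therefore suffices to prove the lemma with $U$ in place of $S$.

*A product formula.* The independence used here is due to Gamboa and Rouault (2014), and the final rotation follows Bourgade, Nikeghbali and Rouault (2009). We include the argument.

Let $\mathcal K_k$ be the row space of $\Xi,\dots,\Xi U^{k-1}$. Let $\mathbf F_k$ be the residual of $\Xi$ on $\mathcal K_kU$, and let $\mathbf B_k$ be that of $\Xi U^k$ on $\mathcal K_k$. Normalize both to have orthonormal rows, and call their polynomials $F_k$ and $B_k$. With $\alpha_k=\mathbf F_k(\mathbf B_kU)^\dagger$, the normalizations can be chosen so that
$$\mathbf F_k=(I-\alpha_k\alpha_k^\dagger)^{1/2}\mathbf F_{k+1}+\alpha_k\mathbf B_kU.\tag{C.4}$$

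Given $\Xi,\dots,\Xi U^k$, the restriction of $U$ to $\mathcal K_k^\perp$ is a uniformly distributed isometry onto $(\mathcal K_kU)^\perp$. Conditionally, $\alpha_k$ is thus an $N\times N$ corner of a Haar unitary matrix of size $T-kN$. Put $q_k=N/(T-kN)\asymp1/p$. Representing this corner by a normalized Gaussian matrix shows that $\|\alpha_k\|\le C\sqrt{q_k}$, except with probability $O(e^{-cN})$. The rows of the matrices $\mathbf B_kU$ are orthonormal, so iterating (C.4) from $p-\ell$ to $p+\ell$ proves (ii).

The first identity in (C.1) and its backward analogue give $F_k(1)^\dagger F_k(1)=B_k(1)^\dagger B_k(1)$. Hence $B_k(1)=O_kF_k(1)$ for a unitary $O_k$ determined by $\Xi,\dots,\Xi U^k$. Replacing $\alpha_k$ by $\alpha_kO_k$ preserves its conditional law. After this replacement,
$$F_{k+1}(1)=M_kF_k(1),\qquad M_k=(I-\alpha_k\alpha_k^\dagger)^{-1/2}(I-\alpha_k),$$
with independent corners $\alpha_k$. The initial factor $F_0=(\Xi\Xi^\dagger)^{-1/2}$ tends to $I$ in norm and may be dropped.

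*Moments.* Condition each $\alpha_k$ on its norm bound, and abbreviate $\alpha=\alpha_k$, $q=q_k$. Two-sided unitary invariance gives, for every fixed $B$,
$$\mathbb E\alpha=0,\qquad\mathbb E\,\alpha B\alpha=0,\qquad\mathbb E\,\alpha B\alpha^\dagger=\mathbb E\,\alpha^\dagger B\alpha=\{q+O(e^{-cN})\}(\operatorname{tr}B)I.$$
In norm,
$$M_k^\dagger M_k=I-\alpha-\alpha^\dagger+\alpha\alpha^\dagger+\alpha^\dagger\alpha+O(q^{3/2}).$$

Let $G=F_k(1)F_k(1)^\dagger$ and $x_n(k)=\operatorname{tr}G^n$. Then $x_n(k+1)=\operatorname{tr}\{(M_k^\dagger M_kG)^n\}$. Expand this expression and bound the remainders by Hölder's inequality, with constants depending on $n$. The conditional mean of the increment is
$$q\Big(2nx_n+n\sum_{j=1}^{n-1}x_jx_{n-j}\Big)+O(q^{3/2})x_n.$$
The increment itself is $-2n\operatorname{Re}\operatorname{tr}(\alpha G^n)+O(q)x_n$. Its conditional second moment is therefore $O(q/N^2+q^2)x_{2n}$.

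Since $x_jx_{n-j}\le x_n$ and $\sum_kq_k$ is bounded, every $\mathbb Ex_n(k)$ stays bounded. The accumulated martingale terms and remainders thus tend to zero in probability, uniformly in $k$. By induction on $n$ and Gronwall's inequality, the $x_n$ converge, in the time variable $\tau=\sum_kq_k$, to the solution of
$$x_n'=2nx_n+n\sum_{j=1}^{n-1}x_jx_{n-j},\qquad x_n(0)=1.$$
By (4.2), this solution is $e^{n\tau}m_n(2\tau)$. The terminal time tends to $\int_0^\kappa(1-t)^{-1}dt=s/2$. The limiting moments are those of the compactly supported variable $\Lambda_s/(1-\kappa)$, which proves (i). ∎
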